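# Collapse and Oscillation of Sequential Regression Imputation with Poisson Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential regression imputation often fills in each count variable from a log-linear Poisson regression on the others. We study this algorithm in large samples when values are missing completely at random, no record lacks more than one value, and the counts have full support and Poisson-like tails. The algorithm starts from marginal or complete-case fits. A variable imputed with any positive slope cannot, in the limit, receive a positive slope in another regression. Hence one of two positively correlated counts is imputed as if it were independent of the other, however small the two missing rates are. For any number of variables, a nondegenerate distribution and small missing rates, we give a necessary and sufficient condition for convergence in terms of a network of NAND gates. We then realize every such network with distributions for which all the regressions have arbitrarily small average Kullback–Leibler misfit, at missing rates up to 1/7 per variable. Seven variables can oscillate with an amplitude that does not shrink with the misfit, and $p$ variables can have period $2^{\Omega(p)}$. The results hold for the population recursion and, with probability tending to one, for polynomially many iterations of the actual algorithm.

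**Key Words:** Auto-Poisson model; Boolean network; Chained equations; Count data; Incompatible conditionals; Multiple imputation

## 1 Introduction

### 1.1 Background

The sequential regression algorithm visits the incomplete variables in turn. At each visit it regresses the observed values of one variable on the current completed values of the rest, and redraws the missing values from the fit. Poisson regression has been the standard choice for counts since Raghunathan et al. (2001).

Zhu and Raghunathan (2015), henceforth ZR, studied this algorithm when each record has at most one missing value. Their theorems cover two classes of models. In the first, each regression contains the true conditional distribution. In the second, the regressions are *possibly compatible*, meaning that they are the conditionals of a joint model for some parameter values, and that joint model has separable marginal parameters. Poisson regressions, their Example 4, are possibly compatible but not separable. In their simulations the Poisson estimates generally settled at incompatible values. ZR suggested that the fit of each regression, measured by Kullback–Leibler divergence, matters more than compatibility.

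Other work is mostly reassuring. Van Buuren et al. (2006) found little harm from incompatibility in simulations. Hughes et al. (2014) proved equivalence with joint modeling when the margins are noninformative. Liu et al. (2014) treated compatible or valid models, assuming that a stationary distribution exists. Zou and Näf (2026) gave conditions for convergence of the population algorithm with unrestricted conditionals on a compact space. They also noted that the arguments of ZR identify a fixed point without showing that it attracts. The closest negative results are those of Li, Yu and Rubin (2012), who showed divergence and order dependence for incompatible conditionals with fixed parameters. ZR replied that the real algorithm refits its parameters, so that the observed data pull it back. We know of no earlier proof of non-convergence for refitted regressions that fit arbitrarily well.

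A simple example shows how refitting can cause the failure. Let $Y_1=W_0+W_1$ and $Y_2=W_0+W_2$, where the $W_k$ are independent Poisson variables. Suppose that a missing $Y_1$ is replaced by a Poisson draw $X$ with mean $\exp(a+bY_2)$, where $b>0$. The next regression, of $Y_2$ on $Y_1$ with slope $b'$, has a term proportional to $e^{b'X}$ in its negative log-likelihood, and

$$E(e^{b'X}\mid Y_2)=\exp\{e^{a+bY_2}(e^{b'}-1)\}.$$

This has infinite expectation for every $b'>0$. Any positive fraction of imputed records therefore forces $b'\le 0$ in the limit, whatever the complete cases say. Besag (1974) showed that Poisson conditionals with positive slopes have no joint distribution. Our mechanism differs from the explosion of the corresponding Gibbs sampler: each imputed value here is drawn given observed values only, and the coefficients stay bounded.

We develop this observation into two limits on the theory of ZR. Without separability, a possibly compatible sequence may have no limit at all. And correct specification cannot be relaxed to small average Kullback–Leibler misfit, however small the misfit and the missing rates are.

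Section 2 describes the population update and proves that the random algorithm follows it. Section 3 treats two variables. Section 4 gives the convergence criterion and the oscillating examples. Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Classification of Poisson Imputation Models

Let $Y=(Y_1,\ldots,Y_p)$ be a vector of counts with probability function $f$. Write $|\cdot|$ for the $\ell_1$ norm. We assume throughout that, for some $K_0$,

$$E e^{u|Y|}<\infty\ \text{ for all } u,\qquad f(y)\ge \exp\{-K_0(1+|y|)^{K_0}\}\ \text{ for all } y\in\{0,1,\ldots\}^p. \tag{T}$$

The example above satisfies (T). So does any distribution whose ratio to a product of Poisson distributions is bounded above and away from zero.

The response pattern $R$ is independent of $Y$. The record is complete if $R=0$, and only $Y_j$ is missing if $R=j$. Let $\pi_j=\Pr(R=j)$, with $\pi_0>0$, and let $J=\{j\ge1:\pi_j>0\}$. There are $n$ independent records.

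Model $i$ takes $Y_i$ to be Poisson with mean $\lambda_i=e^{\eta_i}$, where

$$\eta_i(y;\theta_i)=a_i+\sum_{j\ne i}b_{ij}y_j .$$

Write $\theta=(\theta_i)_{i\in J}$ and $\|\theta\|=\max_i|\theta_i|$. A candidate value of $\theta_i$ is written $\vartheta=(a,(b_j)_{j\ne i})$. Its loss is $\ell_i(y;\vartheta)=e^{\eta_i(y;\vartheta)}-y_i\eta_i(y;\vartheta)$.

An iteration visits the variables of $J$ in a fixed order. As in ZR, each visit imputes from the maximum likelihood estimate. If that estimate does not exist, the old coefficients are kept. The *marginal start* draws the first imputations from intercept-only fits. The *complete-case start* draws them from the regressions fitted to the complete records.

To define the population version, let $Y^{[0]}=Y$. Let $Y^{[j]}$ be $Y$ with $Y_j$ replaced by a draw from model $j$ at $\theta_j$. Put

$$L_i(\vartheta;\theta)=\sum_{j\in\{0\}\cup J\setminus\{i\}} r_{ij}\,E\,\ell_i(Y^{[j]};\vartheta),\qquad r_{ij}=\frac{\pi_j}{1-\pi_i}.$$

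A visit to $i$ replaces $\theta_i$ by the minimizer $T_i(\theta)$ of $L_i(\cdot\,;\theta)$. After $t$ iterations, the population coefficients are $\theta^{(t)}$ and the sample coefficients are $\hat\theta^{(t)}$. The algorithm *tracks* the population sequence if, for every $D$,

$$\max_{t\le n^D}\|\hat\theta^{(t)}-\theta^{(t)}\|\to0\quad\text{in probability as } n\to\infty.$$

> **Definition 1 (Active Variable):** A variable $j\in J$, or its regression, is active if $b_{jk}>0$ for some $k$. The set of active variables is $A(\theta)$. For model $i$ and a set $A$, let $\mathcal D_A=\{\vartheta: b_j\le0 \text{ for all } j\in A\setminus\{i\}\}$. Let $\theta_i(A)$ minimize the complete-data loss $E\ell_i(Y;\cdot)$ over $\mathcal D_A$.

The population values of the two starts are $\theta_i^\circ=(\log EY_i,0)$ and $\theta_i(\emptyset)$. The sample starts are consistent for them.

**Lemma 1.** *Assume (T).*

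*(a) $L_i(\vartheta;\theta)$ is finite if and only if $\vartheta\in\mathcal D_{A(\theta)}$.*

*(b) The minimizers $T_i(\theta)$ and $\theta_i(A)$ exist and are unique. They and $\theta_i^\circ$ have norm at most a constant $H_0$.*

*(c) Let $\|\theta\|,\|\theta'\|\le H$, and suppose that $A(\theta)$ and $A(\theta')$ agree outside $i$. Then*

$$|T_i(\theta)-T_i(\theta')|\le K(1-\pi_0)\max_{j\neq i}|\theta_j-\theta_j'|,\qquad |T_i(\theta)-\theta_i(A(\theta))|\le K(1-\pi_0).$$

*The constant $H_0$ depends only on $f$ and a lower bound for $\pi_0$. The constant $K$ depends also on $H$.*

The update can be discontinuous where a variable becomes active. In a finite sample, a slope whose population value is held at zero may be slightly positive. We must show that it is too small to make its own variable behave as an active one.

> **Definition 2 (Separation and Margin):** Fix $\kappa>0$ and let $\tau_n=1/\log n<\kappa$. A regression is separated if its largest slope is at least $\kappa$ or at most $\tau_n$. Rounding leaves it unchanged in the first case and sets its positive slopes to zero in the second. The rounded version of $\theta$ is $\bar\theta$. A vector $\vartheta\in\mathcal D_A$ has margin $\kappa$ if some slope is at least $2\kappa$, or if all its slopes on variables outside $A$ are at most $-2\kappa$.

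**Theorem 1.** *Assume (T). Fix the missing rates and constants $H,D>0$ and $0<\delta<\kappa<1$. With probability tending to one, the following holds at every visit in the first $n^D$ iterations.*

*Suppose that $i$ is visited, that the current coefficients satisfy $\|\theta\|\le H$, and that all current regressions are separated. Then the maximum likelihood estimate $\hat\theta_i$ exists, is unique, and lies within $\delta$ of $T_i(\bar\theta)$. If also $T_i(\bar\theta)\in\mathcal D_{A(\bar\theta)}$ has margin $\kappa$, then $\hat\theta_i$ is separated. Its rounded version then lies within $\delta$ of $T_i(\bar\theta)$ and is active exactly when $T_i(\bar\theta)$ is.*

Lemma 1 and Theorem 1 are proved in Parts 1 and 2 of Appendix 1.

## 3 Bivariate Missing Data

For two positively correlated counts, the limit can be found at every pair of positive missing rates.

**Theorem 2.** *Let $p=2$. Assume (T), $\operatorname{Cov}(Y_1,Y_2)>0$ and $\pi_0,\pi_1,\pi_2>0$, and visit $Y_1$ first.*

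*(a) From the marginal start, $\theta^{(t)}=(T_1(\theta^\circ),\theta_2^\circ)$ for all $t\ge1$.*

*(b) From the complete-case start, $\theta^{(t)}=(\theta_1^\circ,T_2(\theta^\circ))$ for all $t\ge1$.*

*Both $T_1(\theta^\circ)$ and $T_2(\theta^\circ)$ have positive slope. In both cases the algorithm tracks the population sequence.*

The proof is in Part 3 of Appendix 1. One variable is imputed with slope zero, and the start and the visiting order decide which one. The trace of a single run is asymptotically flat from the first iteration.

Good fit does not prevent this. We measure misfit by the relative entropy used in Section 4 of ZR:

$$\mathrm{KL}_i(\vartheta)=E\log\frac{f(Y_i\mid Y_{-i})}{\mathrm{Poisson}\{Y_i;\lambda_i(Y;\vartheta)\}}.$$

The complete-data fit $\theta_i(\emptyset)$ minimizes it.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is an exchangeable bivariate $f$ satisfying (T), with correlation above $1-\varepsilon$, such that for $i=1,2$*

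$$\mathrm{KL}_i\{\theta_i(\emptyset)\}<\varepsilon\qquad\text{and}\qquad \mathrm{KL}_i(\theta_i^\circ)>1/\varepsilon .$$

Thus an algorithm started at two regressions with misfit below $\varepsilon$ ends with one whose misfit exceeds $1/\varepsilon$. The distribution is constructed in Appendix 2.

## 4 Multivariate Missing Data

### 4.1 A criterion for convergence

Let $\theta_i^-$ be the complete-data fit with all slopes constrained to be nonpositive, and denote its slopes by $b_{ij}^-$. Put

$$g_{ij}=E[\{Y_i-\lambda_i(Y;\theta_i^-)\}Y_j].$$

The optimality conditions give $g_{ij}\ge0$ and $g_{ij}b^-_{ij}=0$.

> **Definition 3 (Switching Rule):** Let $N(i)=\{j\neq i:g_{ij}>0\}$. The distribution is nondegenerate if $g_{ij}$ and $b_{ij}^-$ are never both zero for $i\in J$, $j\ne i$. The switching rule updates a set $A\subseteq J$ as follows. At a visit to $i$, it removes $i$ from $A$ if $N(i)\subseteq A$, and puts $i$ in $A$ otherwise.

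Each variable thus acts as a NAND gate: it switches off exactly when all its inputs are on. The inputs depend only on the complete-data distribution.

**Theorem 3.** *Fix $J$, and let $f$ be nondegenerate and satisfy (T). There is $\pi^*>0$ such that, whenever $1-\pi_0\le\pi^*$, the following hold from either start.*

*(a) The active sets follow the switching rule.*

*(b) The sequence $\theta^{(t)}$ approaches a periodic orbit geometrically. The least period of that orbit is the eventual least period of $A(\theta^{(t)})$. In particular, $\theta^{(t)}$ converges if and only if the switching rule reaches a fixed set.*

*(c) The algorithm tracks the population sequence.*

The proof is in Part 4 of Appendix 1.

**Example 1 (Positively Correlated Counts):** Suppose that all variables are incomplete and all pairwise covariances are positive. Then $\theta_i^-=\theta_i^\circ$, and $N(i)$ contains every other variable. From the marginal start, in the order $1,\ldots,p$, the switching rule stops at $\{1,\ldots,p-1\}$. For small missing rates, therefore, *only the last variable can have a positive coefficient in any limiting imputation model*. Moreover, the derivative of $L_p$ at $\theta_p^\circ$ in slope $k$ is $-\operatorname{Cov}(Y_p,Y_k)+O(1-\pi_0)<0$, and its derivative in the intercept is zero. So the last variable is imputed with all slopes zero.

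### 4.2 Every network occurs with well-fitting models

Take arbitrary input sets $G_i\subseteq\{1,\ldots,q\}\setminus\{i\}$. They define a sequential NAND network on $z\in\{0,1\}^q$. One iteration performs

$$z_i\leftarrow 1-\prod_{j\in G_i}z_j\qquad\text{for } i=1,\ldots,q \text{ in turn}. \tag{1}$$

We use $p=2q+1$ variables: the *gates* $1,\ldots,q$, their *helpers* $1',\ldots,q'$, and a fully observed variable indexed by $*$. Each iteration visits the helpers and then the gates. Every regression includes all the other variables.

To measure an oscillation, let $\Delta_i(\vartheta,\vartheta')$ be the Kullback–Leibler divergence between the Poisson distributions with means $\lambda_i(Y;\vartheta)$ and $\lambda_i(Y;\vartheta')$, averaged over $Y\sim f$.

**Theorem 4.** *For every $q$ there is $c>0$ with the following property. For every network (1) and every $\varepsilon>0$, there is a distribution $f$ satisfying (T) such that $\mathrm{KL}_k\{\theta_k(\emptyset)\}<\varepsilon$ for all $p$ regressions. For this $f$, and any missing rates in $(0,1/7]$ for the gates and helpers with $\pi_0>0$:*

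*(a) The activity indicators of the gates follow (1). They begin at $z=(0,\ldots,0)$ under the marginal start and at $z=(1,\ldots,1)$ under the complete-case start.*

*(b) If some input $j\in G_i$ has different values of $z_j$ at two visits to gate $i$, the two resulting fits satisfy $\Delta_i\ge c$.*

*Both statements hold for the population sequence at all times. For every $D$, with probability tending to one, they hold throughout the first $n^D$ iterations of the algorithm, with activity read after rounding.*

The constant $c$ depends on neither $\varepsilon$ nor the missing rates. The proof is in Appendix 2.

The difficulty is that a network is directed, whereas the slopes of the nearly correct conditionals that we construct are nearly symmetric. The helpers break this symmetry. Each helper is kept active, so its own gate is forced to drop it as a predictor. The resulting omitted-variable bias sets the signs of $b_{ij}$ and $b_{ji}$ separately.

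**Example 2 (Seven Variables Without a Limit):** Let $G_1=\{3\}$, $G_2=\{1\}$ and $G_3=\{2\}$. From either start, $z$ alternates between $(1,0,1)$ and $(0,1,0)$. Successive imputation models for each gate stay at divergence at least $c$, although all seven regressions have misfit below $\varepsilon$.

**Example 3 (Exponentially Long Cycles):** The map $x\mapsto x+1 \bmod 2^d$ has a ripple-carry circuit of $O(d)$ NAND gates. Add an inverter at each output and list the gates in topological order. Append $d$ register gates, each reading one inverter, and let the circuit take its inputs from the registers. Each iteration adds one to the number in the registers, so the active sets have least period $2^d$ with $p=O(d)$. A switching rule has at most $2^p$ states, so this period is optimal for such rules up to the constant in the exponent.

The ring of inverters and the counter are textbook circuits. See Mortveit and Reidys (2008) for sequentially updated Boolean networks.

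## 5 Discussion

The regressions in Corollary 1 and Theorem 4 are possibly compatible and omit no predictor. The missingness is completely at random and has the pattern studied by ZR. The failure arises because each regression is trained on the extrapolations of the others. Misfit averaged over the true distribution gives these extrapolations almost no weight.

The results have several limitations. The misfit is small on average, so the divergence curves of ZR are small outside a set of small probability. We do not claim that they are uniformly small. The constant $c$ in Theorem 4 is small and depends on $q$.

We also give no explicit sample size. The mechanism needs records whose imputation mean is large compared with $\log n$, and for small slopes this can require very large samples. The simulation of ZR with two positive fitted slopes does not conflict with Theorem 2: it has a fixed sample size, and its generating distribution lacks the exponential moments in (T).

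Finally, Lemma 1(a) uses both unbounded imputations and their linear entry into a log-linear predictor. The infinite loss disappears if the imputations are bounded or if count predictors enter as $\log(1+y)$. Whether those modified algorithms always converge is a separate question.

## Appendix 1

Below, $K$ denotes a constant that may change from line to line, and $e_k$ is the $k$th unit vector.

### Part 1: Proof of Lemma 1

Let $\eta^0=a+\sum_{k\ne i,j}b_ky_k$. For $j\in J\setminus\{i\}$, the conditional mean of $\ell_i(Y^{[j]};\vartheta)$ given $Y=y$ is

$$\psi_{ij}(y;\theta_j,\vartheta)=\exp\{\eta^0+\lambda_j(e^{b_j}-1)\}-y_i(\eta^0+b_j\lambda_j). \tag{2}$$

Call $(\theta_j,\vartheta)$ *admissible* if $b_j\le0$ or $j$ is inactive. In the latter case $\lambda_j\le e^{a_j}$. On bounded sets of admissible pairs, $\psi_{ij}$ and its first two derivatives in $(\theta_j,\vartheta)$ are therefore bounded by $Ke^{K|y|}$. This is integrable by (T).

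Suppose instead that $b_j>0$ and $b_{jk}>0$ for some $k$. Along $y=te_k$ the first term of (2) grows doubly exponentially in $t$. By the lower bound in (T), its expectation is infinite. The second term is integrable. This proves (a).

We always have $\ell_i\ge-y_i^2$. At the $p$ *reference points* $e_i$ and $e_i+e_k$, $k\ne i$, we have $\ell_i=e^{\eta_i}-\eta_i\ge|\eta_i|$, and $\eta_i$ takes the values $a$ and $a+b_k$. These points have positive probability among the complete cases. Hence

$$L_i(\vartheta;\theta)\ge c_0|\vartheta|-EY_i^2,$$

with $c_0>0$ independent of $\theta$. The same points make $L_i$ strongly convex on bounded subsets of $\mathcal D_{A(\theta)}$, uniformly in $\theta$. Since $L_i(0;\theta)=1$, the minimizer exists, is unique and is uniformly bounded. The same argument applies to $E\ell_i(Y;\cdot)$. This proves (b).

Let $x$ and $x'$ minimize differentiable convex functions $L$ and $L'$ over the same convex set, with $L$ strongly convex between them. The first-order conditions give

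$$c_1|x-x'|^2\le\langle\nabla L(x')-\nabla L(x),x'-x\rangle\le\langle\nabla L(x')-\nabla L'(x'),x'-x\rangle .$$

The imputed records have total weight at most $1-\pi_0$ in $L_i$. For $\vartheta\in\mathcal D_{A(\theta)}$, the whole segment from $\theta_j$ to $\theta_j'$ is admissible. The derivative bounds for (2) now give both inequalities in (c). ∎

### Part 2: Proof of Theorem 1

Let $\mathcal B=\{|\vartheta|\le H_0+1\}$ and fix a small $\epsilon\in(0,1)$. The constants $K$ do not depend on $\epsilon$ or $n$. Write $y_m$ for record $m$ before deletion and $\tilde y_m$ for its current completed version.

**Step 1: the data.** The following events have probability tending to one.

(i) Every record has $|y_m|\le\log n$. For each of the finitely many exponents $K$ used below, $n^{-1}\sum_m e^{K|y_m|}\le 2Ee^{K|Y|}$.

(ii) The average $n^{-1}\sum_{R_m=j}\psi_{ij}(y_m;\theta_j,\vartheta)$ is within $\epsilon$ of $\pi_jE\psi_{ij}$, uniformly over admissible pairs with $|\theta_j|\le H$ and $\vartheta\in\mathcal B$. The same holds for $\ell_i$ over the complete cases. Each reference point makes up at least a fixed positive fraction of the complete cases.

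(iii) For each $j\in J$ and $k\ne j$, some record has $R_m=j$ and $y_m=t_ne_k$, where $t_n=\lceil(\log\log n)^2\rceil$.

Event (i) follows from Markov's inequality and the law of large numbers. Event (ii) is the uniform law of large numbers for continuous functions of a compact parameter with an integrable envelope (Jennrich, 1969). For (iii), by (T), each record has the required form with probability $n^{-o(1)}$.

**Step 2: one round of draws.** Condition on such data and on the past. Suppose that the missing values of $Y_j$ are drawn from a separated regression with $|\theta_j|\le H$.

If some $b_{jk}\ge\kappa$, the record in (iii) has imputation mean at least $e^{\kappa t_n-H}\ge2\log^3n$. A Poisson variable with mean $\lambda$ falls below $\lambda/2$ with probability at most $e^{-\lambda/8}$. So, except with probability $\exp\{-(\log n)^3/4\}$,

$$\text{some imputed value of } Y_j \text{ is at least } \log^3 n. \tag{3}$$

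In this case put $\mathcal B_j=\mathcal B\cap\{b_j\le0\}$. Otherwise all slopes are at most $\tau_n$, and (i) gives $\lambda_j(y_m)\le e^{H+1}$ for every record. In that case put $\mathcal B_j=\mathcal B$.

For the records with $R_m=j$, define

$$F_m=|\tilde y_m|^2+\max_{i\ne j}\sup_{\vartheta\in\mathcal B_j}\{|\ell_i(\tilde y_m;\vartheta)|+|\nabla\ell_i(\tilde y_m;\vartheta)|\}.$$

Fix an integer $d>D+1$. In both cases the $F_m$ are conditionally independent, with $EF_m^{2d}\le Ke^{K|y_m|}$. In the first case the imputed value enters the bound on $F_m$ only polynomially. In the second case it is Poisson with bounded mean.

For at most $n$ independent centered variables, the Marcinkiewicz–Zygmund inequality gives $E|\sum\xi_m|^{2d}\le K n^{d-1}\sum E|\xi_m|^{2d}$. By (i), any sum of independent terms dominated by the $F_m$ is thus within $\epsilon n$ of its conditional mean, except with probability $O(n^{-d})$.

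Apply this to $F_m$ and to the losses at the points of a fixed finite net of $\mathcal B_j$. The average of the $F_m$ bounds the Lipschitz constant in $\vartheta$. With a fine enough net we obtain, for all $i\ne j$,

$$\frac1n\sum_{R_m=j}F_m\le K,\qquad \sup_{\vartheta\in\mathcal B_j}\Big|\frac1n\sum_{R_m=j}\{\ell_i(\tilde y_m;\vartheta)-\psi_{ij}(y_m;\theta_j,\vartheta)\}\Big|\le2\epsilon. \tag{4}$$

Rounding $\theta_j$ changes $\psi_{ij}(y_m)$ by at most $K\tau_ne^{K|y_m|}$, since $\lambda_j(y_m)\le e^{H+1}$ along the segment from $\theta_j$ to $\bar\theta_j$ whenever the two differ.

There are at most $p(n^D+1)$ rounds of draws. By a union bound, with probability tending to one, (4) holds for every round drawn from a separated regression of norm at most $H$. Likewise, (3) holds for every such round with a slope of at least $\kappa$.

**Step 3: one fit.** Let $A=A(\bar\theta)$, $L=L_i(\cdot\,;\bar\theta)$ and $\vartheta^*=T_i(\bar\theta)$. Put

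$$\hat L(\vartheta)=\frac1{n(1-\pi_i)}\sum_{R_m\ne i}\ell_i(\tilde y_m;\vartheta).$$

By (ii) and (4), $|\hat L-L|\le K\epsilon$ on $\mathcal B\cap\mathcal D_A$ for large $n$.

Let $\hat\vartheta$ minimize $\hat L$ over $\mathcal B$. Then $\hat L(\hat\vartheta)\le\hat L(0)\le K$. The part of $\hat L$ that is linear in $\vartheta$ is bounded by $K$ on $\mathcal B$, by (i) and (4). So every fitted mean is at most $Kn$. For $j\in A\setminus\{i\}$, the record in (3) then gives

$$\hat b_j\log^3n\le\log(Kn)+(H_0+1)(1+\log n).$$

Consequently, for large $n$,

$$\hat b_j\le K/\log^2n\le\tau_n\qquad(j\in A\setminus\{i\}). \tag{5}$$

Let $\vartheta'\in\mathcal B\cap\mathcal D_A$ be $\hat\vartheta$ with its positive slopes on $A$ set to zero. Counts are nonnegative, so this change increases no fitted mean. It changes the linear part of $\hat L$ by at most $K\tau_n$. Thus $\hat L(\vartheta')\le\hat L(\vartheta^*)+K\tau_n$, and so

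$$L(\vartheta')\le L(\vartheta^*)+K\epsilon+K\tau_n.$$

Strong convexity gives $|\hat\vartheta-\vartheta^*|\le\delta$ for small $\epsilon$ and large $n$. In particular $\hat\vartheta$ is interior to $\mathcal B$. The reference points make $\hat L$ strictly convex, so $\hat\vartheta$ is its unique global minimizer.

Finally, suppose that $\vartheta^*$ has margin $\kappa$. If it has a slope of at least $2\kappa$, then $\hat\vartheta$ has a slope of at least $\kappa$. Otherwise $\vartheta^*$ has no positive slope. The slopes of $\hat\vartheta$ outside $A$ are then negative, and those on $A$ are at most $\tau_n$ by (5). Rounding makes $\hat\vartheta$ inactive and cannot increase its distance from $\vartheta^*$. ∎

### Part 3: Proof of Theorem 2

Let $\{i,j\}=\{1,2\}$. At $\theta_i^\circ$ the derivative of $L_i$ in the intercept is zero. Its left derivative in the slope is $-\gamma$, where

$$\gamma=r_{i0}\operatorname{Cov}(Y_1,Y_2)+r_{ij}\operatorname{Cov}\{Y_i,\exp(a_j+b_{ji}Y_i)\}.$$

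If $b_{ji}\ge0$, the second covariance is nonnegative, so $\gamma>0$. Then $\theta_i^\circ$ minimizes $L_i$ among vectors with nonpositive slope.

If $b_{ji}>0$, Lemma 1(a) gives $T_i(\theta)=\theta_i^\circ$. If $b_{ji}=0$, then $L_i$ is finite and smooth everywhere and $\theta_i^\circ$ is not stationary. Hence $T_i(\theta)$ has positive slope. For the same reason both complete-data fits have positive slope. Statements (a) and (b) follow.

For tracking, consider the marginal start. Choose $\kappa<1$ so that $T_1(\theta^\circ)$ has slope at least $3\kappa$. Apply Theorem 1 with $H=H_0+1$ and small $\delta$. Suppose that the rounded second regression is inactive and within $\delta$ of $\theta_2^\circ$, as it is initially with probability tending to one. By Lemma 1(c), the next first regression is active and within $(K+1)\delta$ of $T_1(\theta^\circ)$. The population update of the second regression is then exactly $\theta_2^\circ$, and its margin condition is vacuous. So the supposition is restored, and the errors do not accumulate.

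Under the complete-case start, take $\kappa$ also below half of each complete-data slope and a third of the slope of $T_2(\theta^\circ)$. The first visit makes the first regression inactive. The same induction then applies with the roles exchanged. ∎

### Part 4: Proof of Theorem 3

If $N(i)\subseteq A$, then $\theta_i^-$ satisfies the optimality conditions on $\mathcal D_A$. So $\theta_i(A)=\theta_i^-$, and by nondegeneracy its slopes outside $A$ are strictly negative.

If $N(i)\not\subseteq A$, then $\theta_i^-$ violates these conditions. So $\theta_i(A)$ has smaller loss than $\theta_i^-$ and must have a positive slope.

There are finitely many pairs $(i,A)$. Hence, for some $\kappa\in(0,1)$, every $\theta_i(A)$ has margin $2\kappa$. Use Lemma 1 with $\pi_0\ge1/2$ and $H=H_0+1$, and choose $\pi^*\le1/2$ with $K\pi^*\le\min(\kappa,1/2)$. For $\|\theta\|\le H$, the update $T_i(\theta)$ lies in $\mathcal D_{A(\theta)}$ and within $\kappa$ of $\theta_i(A(\theta))$. It therefore has margin $\kappa$ and the activity prescribed by the switching rule. This proves (a).

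The sets $A(\theta^{(t)})$ are eventually periodic, with least period $P$, say. For large $t$, the sequences continuing from $\theta^{(t)}$ and $\theta^{(t+P)}$ have the same active set at every visit. By Lemma 1(c), their distance at least halves in each iteration. So each subsequence with step $P$ converges geometrically. Its limit has the same active set, because inactivity is a closed condition and active regressions have a slope of at least $2\kappa$. This proves (b).

For (c), the sample start is separated, has the correct active set, and lies within $\delta$ of the population start, with probability tending to one. Suppose that the rounded sample coefficients have the correct active set and lie within $2\delta$ of the population coefficients. By Theorem 1 and Lemma 1(c), the next regression has the correct activity. Its error, before or after rounding, is at most $\delta+\tfrac12(2\delta)=2\delta$. Induction proves (c). ∎

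## Appendix 2

### Part 1: A family of well-fitting distributions

Let $C$ be a symmetric matrix with zero diagonal and spectral norm below one, and put $\Sigma=(I-C)^{-1}$. For $\mu\ge1$, let $h=\mu^{-1/2}$ and $u_k=h(y_k-\mu)$. Let $Q_M(u)$ be $u^TCu/2$ truncated to $[-M,M]$. Define

$$f_{M,\mu}(y)\ \propto\ e^{Q_M(u)}\prod_k \mathrm{Poisson}(y_k;\mu).$$

This distribution satisfies (T). Modifying an auto-Poisson model in its tails to allow positive dependence is an idea of Kaiser and Cressie (1997); see also Yang et al. (2013).

In this appendix coefficients are *standardized*:

$$\log\lambda_i=\log\mu+h\eta_i,\qquad \eta_i=a_i+\sum_{j\ne i}b_{ij}u_j.$$

This is an invertible affine change of parameters. It multiplies each slope by $\mu$, so it preserves activity. Up to a term free of the coefficients, the loss becomes $\phi_h(\eta)-u_i\eta$, where

$$\phi_h(\eta)=(e^{h\eta}-1-h\eta)/h^2.$$

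Define the *Gaussian update* $T_i^G(\theta)$ as follows. Take $U\sim N(0,\Sigma)$, and impute $U_j$ by $\eta_j(U)+\xi$ with an independent $\xi\sim N(0,1)$. Pool the patterns with weights $r_{ij}$, and minimize the expectation of $\eta^2/2-U_i\eta$ over $\mathcal D_{A(\theta)}$. This is a sign-constrained least squares fit.

**Lemma 2.** *Let $\mu\to\infty$ and then $M\to\infty$. Under $f_{M,\mu}$, the standardized counts have limiting mean $0$ and covariance $\Sigma$. The following limits are uniform over bounded coefficients and over the missing rates.*

*(a) $T_i(\theta)\to T_i^G(\theta)$, $\theta_i(\emptyset)\to(0,(C_{ij})_{j\ne i})$ and $\theta_i^\circ\to0$.*

*(b) For $U\sim N(0,\Sigma)$,*

$$\mathrm{KL}_i(\vartheta)\to\tfrac12E\{\eta_i(U;\vartheta)-(CU)_i\}^2,\qquad \Delta_i(\vartheta,\vartheta')\to\tfrac12E\{\eta_i(U;\vartheta)-\eta_i(U;\vartheta')\}^2.$$

*Proof.* Fix $M$. A standardized Poisson variable has moment generating function $\exp\phi_h$, and $Q_M$ is bounded and continuous. So the vector $U$ of standardized counts has bounded exponential moments of every order. It converges in distribution to the density $g_M(u)\propto\exp\{Q_M(u)-u^Tu/2\}$.

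Let $\mu\to\infty$ along any sequence on which $(\theta,\vartheta)$ converges and $\vartheta\in\mathcal D_{A(\theta)}$. If $V$ is the imputed count for variable $j$, its standardized value is

$$X=h(V-\lambda_j)+(e^{h\eta_j}-1)/h,\qquad\text{where } h^2\lambda_j=e^{h\eta_j}.$$

Hence $(U,X)$ converges in distribution to $(U,\eta_j(U)+\xi)$ with $U\sim g_M$. All polynomial moments of $X$ are bounded, because $|e^{h\eta}-1|/h\le e^{|\eta|}$ and the Poisson central moment of order $2d$ is at most $K(\lambda+\lambda^d)$.

Since $0\le\phi_h(\eta)\le\eta^2(1+e^{h\eta})/2$, the losses are bounded in $L^2$ once $E(e^{4b_jhX}\mid U)$ is bounded. Now $hX=V/\mu-1\ge-1$, which settles the case $b_j\le0$. If $b_j>0$, then $j$ is inactive. Since $hu_k\ge-1$, we have $\lambda_j\le\mu e^{|\theta_j|}$. Thus, for $v>0$,

$$E(e^{vV/\mu}\mid U)\le\exp\{e^{|\theta_j|}(e^v-1)\}.$$

The expected losses therefore converge. As the sequence was arbitrary, they converge uniformly on bounded sets of admissible coefficients.

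The limit is the least squares objective under $g_M$, which depends only on the first two moments of $g_M$. As $M\to\infty$ these tend to $0$ and $\Sigma$ by dominated convergence, since $|Q_M(u)|\le\|C\|_2\,u^Tu/2$. In every pattern the completed Gaussian vector is nondegenerate. So the limiting objectives are strongly convex, uniformly in bounded $\theta$ and in the weights. Uniform convergence of convex objectives then gives uniform convergence of their minimizers. Since $E(U_i\mid U_{-i})=(CU)_i$ under $N(0,\Sigma)$, part (a) follows.

For (b), the log ratio in $\mathrm{KL}_i$ equals

$$Q_M(u)-\log Z(u_{-i})+\phi_h(\eta)-u_i\eta,$$

where $Z$ averages $e^{Q_M}$ over a standardized Poisson variable in coordinate $i$. The function $Z$ lies in $[e^{-M},e^M]$. As $\mu\to\infty$ it converges locally uniformly to the corresponding normal average $Z_M$.

As $M\to\infty$, the function $Q_M-\log Z_M$ tends to $u_i(Cu)_i-(Cu)_i^2/2$ and is bounded by $K(1+|u|^2)$. Dominated convergence and $E(U_i\mid U_{-i})=(CU)_i$ give the first limit. The second follows from the identity $\Delta_i=E\{e^{h\eta}\phi_h(\eta'-\eta)\}$ and the exponential moment bounds. ∎

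**Proof of Corollary 1.** Take $p=2$ and $C_{12}=\rho\in(0,1)$. By Lemma 2, the correlation tends to $\rho$ and $\mathrm{KL}_i\{\theta_i(\emptyset)\}\to0$. Also $\mathrm{KL}_i(\theta_i^\circ)\to\rho^2/\{2(1-\rho^2)\}$. Choose $\rho$ close to one, then $M$ large, and then $\mu$ large. ∎

### Part 2: The Gaussian network

For distinct gates $i$ and $j$, let $w_{ij}=1$ if $j\in G_i$ and $w_{ij}=11$ otherwise. For small $s>0$, define the symmetric matrix $C$ by

$$C_{ii'}=s^2,\qquad C_{i'j}=-w_{ij}s^3,\qquad C_{ij}=9s^5,\qquad C_{i'*}=s^3,\qquad C_{i*}=-s^3,$$

with all other entries zero. Let $\mathcal R$ be the set of $\theta$ in which every incomplete variable $k$ satisfies:

- (R1) $|a_k|\le s^3$;
- (R2) each $b_{kl}$ is within $s^{7/2}$ of the segment joining $0$ and $C_{kl}$;
- (R3) $|b_{kl}|\le9s^5+s^6$ if $k$ and $l$ are both gates.

**Lemma 3.** *The following holds for all sufficiently small $s$, depending only on $q$. Let $\theta\in\mathcal R$ and $i\in J$, with $r_{ij}\le1/6$ for all $j\in J\setminus\{i\}$. If $i$ is a gate, suppose that $i'$ is active. Write $T_i^G(\theta)=(a,x)$.*

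*(a) Every vector within $s^6$ of $(a,x)$ satisfies (R1)–(R3) for variable $i$.*

*(b) If $i$ is a helper, $x_*\ge s^5$. If $i$ is a gate, $x_*\le-s^5$.*

*(c) If $i$ is a gate and $j\neq i$ is an inactive gate, then $x_j\ge s^5$ for $j\in G_i$, and $x_j\le-s^5/7$ for $j\notin G_i$.*

*Proof.* All error terms below are uniform for fixed $q$. Write $r_j=r_{ij}$, with $r_i=r_*=0$. Let $B=(b_{kl})$, with zero diagonal and a zero row for $*$.

The pooled mean of coordinate $k$ is $r_ka_k=O(s^3)$. The pooled covariance matrix $S$ has $S_{jj}=1+O(s^4)$ and, for $j\ne k$,

$$S_{jk}=(1-r_j-r_k)\Sigma_{jk}+r_j(B\Sigma)_{jk}+r_k(B\Sigma)_{kj}+O(s^6). \tag{6}$$

Since $\Sigma=I+C+C^2+O(s^6)$, it follows that

$$S_{jk}=(1-r_j-r_k)C_{jk}+r_jb_{jk}+r_kb_{kj}+O(s^4). \tag{7}$$

Thus $S=I+O(s^2)$. Comparison with the feasible point $0$ gives $x=O(s^2)$. Then $a=-\sum_kx_kr_ka_k=O(s^5)$, which gives the part of (a) concerning (R1).

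Let $\chi_j(v)=\min(v,0)$ if $j$ is active, and $\chi_j(v)=v$ otherwise. Optimality in coordinate $j$ says that

$$S_{jj}x_j=\chi_j\Big(S_{ij}-\sum_{k\ne i,j}S_{jk}x_k\Big). \tag{8}$$

By (7),

$$x_j=\chi_j\{(1-r_j)C_{ij}+r_jb_{ji}+O(s^4)\}. \tag{9}$$

The argument of $\chi_j$ is within $s^{7/2}/6+O(s^4)$ of the segment joining $5C_{ij}/6$ and $C_{ij}$. The map $\chi_j$ is 1-Lipschitz and sends the segment joining $0$ and $C_{ij}$ into itself. This gives the part of (a) concerning (R2). It also gives (b), since $x_*=C_{i*}+O(s^4)$.

Now let $i$ and $j$ be distinct gates. By (9), $x_{i'}=0$, because $i'$ is active and $C_{ii'}=s^2$. By (R2), up to errors $O(s^{7/2})$,

$$b_{jj'}=\alpha_1s^2,\qquad b_{j'j}=\alpha_2s^2,\qquad b_{ji'}=-\alpha_3w_{ij}s^3,\qquad b_{j'i}=-\alpha_4w_{ji}s^3,$$

with $\alpha_1,\ldots,\alpha_4\in[0,1]$. Put

$$\sigma_1=1-r_j(1-\alpha_1),\quad \sigma_3=1-r_j(1-\alpha_3),\quad \nu_2=r_{j'}(1-\alpha_2),\quad \nu_4=r_{j'}(1-\alpha_4).$$

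Then $\sigma_1,\sigma_3\in[5/6,1]$ and $\nu_2,\nu_4\in[0,1/6]$.

Every off-diagonal entry of $C$, $B$, $\Sigma$ and $S$ is $O(s^3)$ unless it links a gate with its own helper. Every $x_k$ is $O(s^3)$. In the sums over an intermediate index $k\ne i,j$, therefore, only $k=i'$ and $k=j'$ can contribute more than $O(s^6)$. Up to errors $o(s^5)$,

$$\Sigma_{ij}=(9-w_{ij}-w_{ji})s^5,\qquad (B\Sigma)_{ji}=b_{ji}-(\alpha_3w_{ij}+\alpha_1w_{ji})s^5.$$

By (7) and (9), and to the same accuracy,

$$\sum_{k\ne i,j}S_{jk}x_k=S_{jj'}x_{j'}=-(\sigma_1-\nu_2)(1-\nu_4)w_{ji}s^5.$$

Substituting in (6) and (8) gives $x_j=s^5\chi_j\{\zeta+o(1)\}$, where

$$\zeta=\{9(1-r_j)+r_jb_{ji}s^{-5}\}-\sigma_3w_{ij}-\{\sigma_1\nu_4+\nu_2(1-\nu_4)\}w_{ji}.$$

By (R3), the first braces lie in $[6,9]$ up to $o(1)$. The last braces lie in $[0,1/3]$, and $w_{ji}\le11$. Hence, up to $o(1)$,

$$\zeta\in\Big[\frac43,\frac{49}6\Big]\ \text{ if } w_{ij}=1,\qquad \zeta\in\Big[-\frac{26}3,-\frac16\Big]\ \text{ if } w_{ij}=11.$$

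This proves (c). It also gives $|x_j|\le9s^5$, whether or not $j$ is active, which completes (a). ∎

### Part 3: Proof of Theorem 4

Fix $s\le1/20$ so small that Lemma 3 holds and $\|C\|_2<1$. Put $c=s^{10}/20$. By Lemma 2, choose $M$ and then $\mu$ so that $f=f_{M,\mu}$ has the following properties.

1. Every complete-data fit has misfit below $\varepsilon$.
2. $|T_i-T_i^G|\le s^6/2$ on $\mathcal R$, for all missing rates.
3. The two population starts are within $s^6/2$ of $0$ and of $(0,C)$, respectively.
4. On $\mathcal R$, each $\Delta_i$ is within $s^{10}/80$ of its limit.

The bound $\pi_k\le1/7$ gives $r_{ij}\le1/6$ for $j\in J\setminus\{i\}$.

Consider any sequence that begins at one of the two starts and has these two features at each visit: the new regression is within $s^6$ of $T_i^G(\theta)$, and it is active exactly when $T_i(\theta)$ is. The initial coefficients may be perturbed by up to $s^6/2$, keeping the slopes zero under the marginal start. Then the sequence begins in $\mathcal R$. Initially no variable is active under the marginal start, and all incomplete variables are active under the complete-case start.

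We argue by induction over visits. By Lemma 3(a) the sequence stays in $\mathcal R$. By Lemma 3(b) and property 2, every helper is active after each of its visits. So all helpers are active whenever a gate is visited.

At a visit to gate $i$ there are two cases. If some $j\in G_i$ is inactive, $T_i(\theta)$ has a slope of at least $s^5-s^6/2$. If all of $G_i$ is active, every slope of $T_i(\theta)$ outside $A(\theta)$ is at most $-s^5/7+s^6/2\le-s^5/10$, and its remaining slopes are nonpositive. Thus the gates follow (1). In the original units, every update of a helper or gate has margin $\kappa=s^5/(20\mu)$.

The population sequence has the two required features by property 2. For the algorithm, apply Theorem 1 with this $\kappa$ and with $H$ large enough to cover $\mathcal R$ in the original units. Take $\delta<\kappa$ so small that an error $\delta$ in the original units is at most $s^6/2$ after standardization. The induction verifies the hypotheses of Theorem 1 at each visit. Its conclusion supplies the two features for the rounded coefficients at that visit. The unrounded estimate is also within $s^6$ of the Gaussian update. This proves (a) in both versions.

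For (b), let $j\in G_i$. The fitted standardized slope on $j$ is at least $s^5-s^6$ when $z_j=0$, and at most $s^6$ when $z_j=1$. The two values differ by at least $s^5/2$. All eigenvalues of $\Sigma$ are at least $1/2$. By Lemma 2(b) and property 4,

$$\Delta_i\ge\frac12\cdot\frac12\cdot\frac{s^{10}}4-\frac{s^{10}}{80}=c.\qquad∎$$
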